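# Calibrating Robust Shallow Shadows Against Correlated Noise Takes $N^{\Theta(\log 1/\epsilon)}$ Shots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust shallow shadows remove the bias caused by circuit noise by first running the measurement circuits on $|0\rangle^{\otimes N}$. This works for Pauli noise with arbitrary correlations in space and time, provided that the calibration is accurate. For global observables, the existing guarantee requires exponentially many calibration shots. We ask how many are needed for fidelity estimation to accuracy $\epsilon$. For logarithmic-depth circuits of random two-qubit Clifford gates that form approximate 3-designs, the answer is $N^{\Theta(\log 1/\epsilon)}$. The upper bound uses the unmodified calibration experiment and serves all target states at once. The lower bound holds for any postprocessing, even with adaptively chosen entangled calibration states and unlimited data on the unknown state. With unentangled calibration states, it holds for the cluster state alone. In contrast, the application stage needs a number of shots independent of $N$, and a calibration whose circuits are matched to the target needs only polynomially many.

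## I. Introduction

Classical shadows [1] let an experimenter record randomized measurements of an $N$-qubit state and decide later which properties to estimate. Shallow shadows [2, 3] randomize the measurement with a low-depth circuit. Without noise, logarithmic depth suffices to estimate fidelities from a number of shots independent of $N$ [4].

Noise changes the eigenvalues of the measurement channel, called Pauli weights, and so biases the estimates. Hu et al. [5] correct for this by learning the noisy Pauli weights from a calibration run on $|0\rangle^{\otimes N}$. They show that twirling reduces even non-Markovian noise to classically correlated Pauli faults, so that an accurate calibration still gives unbiased predictions. However, their model-free bound on the calibration cost is exponential in the support of the observable. For fidelities they fit a local noise model instead.

The other guarantees we know of do not settle this cost. If a fixed noise channel follows a global random Clifford, there is only one Pauli weight to learn, and calibration is cheap [6, 7]. For shallow circuits with weakly correlated noise, Farias et al. [8] fit a tensor train and note that a polynomial sample guarantee is missing. Yu, He and Wu [9] extrapolate from short Pauli strings. Brieger et al. [10] bound the bias of uncalibrated shadows and show that calibrating a wrong model can increase it. Manole et al. [11] study the related problem of learning error rates from deep random circuits under a Porter–Thomas assumption.

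Here we determine the cost of calibration for the correlated noise of Ref. [5], up to the constant in the exponent. First, we show that no polynomial in $N$ and $1/\epsilon$ suffices. To our knowledge this is the first superpolynomial lower bound on calibrating shadows for fidelity estimation. Second, we reduce the exponential upper bound to a matching $N^{O(\log 1/\epsilon)}$ by changing only the postprocessing. Third, we show that polynomially many shots suffice when the calibration circuits may be chosen for the target.

The second result uses analytic continuation, as in population recovery [12]. Flammia and O'Donnell [13] applied population recovery to Pauli channels. Their experiment reads every qubit in the basis in which it was prepared, and obtains $N$ parity checks per shot. Behind a scrambling circuit, a shot supplies about one.

## II. Preliminaries

**Circuits and noise.** We consider a random Clifford circuit $U$ with a fixed layout that begins with an independent layer of uniformly random single-qubit Cliffords. The twirled-CNOT circuits of Ref. [5] are an example. We call $U$ a *random-gate circuit* if all later gates are independent, uniformly random two-qubit Cliffords, and the last $N/2$ of them, the *final gates*, cover all qubits.

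A fault pattern $E$ assigns a Pauli operator to each of the $W$ wires after the initial layer, including the wires entering the measurement. It is drawn afresh in each shot, independently of the gates, from an arbitrary unknown distribution $\nu$. The *fault probability* is the probability that $E$ is not the identity everywhere. A shot produces a pair $(U,b)$ with $b\in\{0,1\}^N$.

**Pauli weights.** Write $X_P=\mathrm{Tr}(XP)$ and $Y_P=\langle b|UPU^\dagger|b\rangle$ for a Pauli string $P$. We call $P$ *visible* if $UPU^\dagger$ is diagonal. For each $U$ there are $2^N$ visible strings, and their $Y_P$ are orthogonal $\pm1$-valued functions of $b$. All other $Y_P$ vanish.

The faulty circuit equals $Ue$ for some Pauli $e$, up to a phase. On input $\rho$ we therefore have $\mathbb E\,Y_P=\omega_\nu(P)\rho_P$, where
$$
\omega_\nu(P)=\mathbb E\big[\mathbf 1[P\text{ visible}]\;c(e,P)\big]
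$$
and $c(e,P)=\pm1$ is the commutation sign. Because of the initial layer, this weight depends only on the support $S\subseteq[N]$ of $P$. We write $\omega_0$ for the noiseless weights, assumed positive, and $f=\omega_\nu/\omega_0$. A fault probability of at most $1/4$ implies $1/2\le f\le1$.

**Fidelity estimation.** Given an estimate $\hat f$ and a pure target $\psi$, the robust shadow estimator of $F=\mathrm{Tr}(\psi\rho)$ is
$$
\hat o=2^{-N}\sum_P\frac{\psi_P\,Y_P}{\omega_0(P)\hat f(P)} .
$$
Let $\mu_\psi$ be the law of the support of a Pauli string drawn with probability $2^{-N}\psi_P^2$, and let $\|\cdot\|_\psi$ be the norm of $L^2(\mu_\psi)$. If $\hat f\ge\gamma>0$, Cauchy–Schwarz and $\sum_P\rho_P^2\le2^N$ give
$$
|\mathbb E\,\hat o-F|=2^{-N}\Big|\sum_P\psi_P\rho_P\,(f/\hat f-1)(P)\Big|\le\gamma^{-1}\|f-\hat f\|_\psi. \tag{1}
$$
A similar step appears in Ref. [10]. Complementary reduced states of $\psi$ have equal purity, so for every $B\subseteq[N]$,
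$$
\mu_\psi(S\cap B=\emptyset)=2^{-|B|}\,\mathrm{Tr}\,\psi_B^2\le2^{-|B|}. \tag{2}
$$

**Scrambling.** Define the noiseless collision numbers $Z_t$ and the excess $\eta$ by
$$
Z_t=\max_\sigma\;2^{(t-1)N}\,\mathbb E_U\sum_b\langle b|U\sigma U^\dagger|b\rangle^t,\qquad Z_2=(1+\eta)\frac{2}{1+2^{-N}},
$$
where the maximum is over states. Orthogonality of the $Y_P$ gives, for Hermitian $X$,
$$
2^N\,\mathbb E_U\sum_b\langle b|UXU^\dagger|b\rangle^2=\sum_P\omega_0(P)X_P^2. \tag{3}
$$

An ensemble is a 3-design with relative error $\delta$ if its three-copy twirl lies between $1-\delta$ and $1+\delta$ times the Haar twirl in the completely positive order. This implies $\eta\le\delta$ and $Z_3\le6(1+\delta)$.

One-dimensional circuits of Haar-random two-qubit gates, arranged in blocks, form such designs in depth $O(\log(N/\delta))$ [4, Corollary 1]. Replacing the gates by random Cliffords leaves third moments unchanged [14]. Adding independent layers at either end preserves the property. Hence there are random-gate circuits with this depth and error. Logarithmic depth has recently been reported for the unmodified brickwork as well (see Ref. [15] and references therein).

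## III. The cost of calibration

In each calibration shot the experimenter prepares a state of her choice without error. It may be entangled and may depend on earlier calibration shots. A fresh circuit is then drawn and $(U,b)$ is recorded. After $R$ such shots she receives the target $\psi$, together with as many application shots on the unknown state $\rho$ as she wants.

She *succeeds* if, for every $\psi$, $\rho$ and admissible $\nu$, she estimates $F$ within $\epsilon$ with probability at least $2/3$. Let $R^*$ be the least $R$ that allows success against all noise of fault probability at most $1/4$.

**Theorem 1 (Calibration cost).** *There are absolute constants $c,C,\epsilon_0>0$ such that the following holds for $2^{-\sqrt N}\le\epsilon\le\epsilon_0$. For every random-gate circuit that is a 3-design with relative error $c\epsilon^2$,*
$$
N^{c\log(1/\epsilon)}\le R^*\le N^{C\log(1/\epsilon)} .
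$$
*The upper bound needs only the calibration state $|0\rangle^{\otimes N}$ and $O(\epsilon^{-4})$ application shots.*

At $\epsilon=1/N$, for example, the depth is logarithmic and the application stage is polynomial, while calibration takes $N^{\Theta(\log N)}$ shots.

### A. Lower bounds

A shot on $|0\rangle^{\otimes N}$ reveals only the signs of the visible $Z$-strings. In a scrambling circuit there is about one nontrivial such string on average, and it covers about half of the qubits. The stabilizers of a cluster state typically cover three quarters. Calibration therefore probes $f$ away from where it is needed.

To see the effect, compare two error bursts. The first depolarizes one random qubit. The second depolarizes two random qubits with probability $2/3$ and otherwise does nothing. A string that misses a fraction $x$ of the qubits is damped by $x$ in the first case and by $(1+2x^2)/3$ in the second. These agree at $x=1/2$ and differ at $x=1/4$. Combining $m$ such pairs by a parity constraint leaves a fidelity gap of $2^{-O(m)}$, while the information per shot falls like $N^{-m}$.

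**Theorem 2 (Lower bounds).** *Let $0<p\le1/8$, and suppose that $R$ calibration shots allow success against all noise of fault probability at most $2p$.*

*(a) For any circuit ensemble of Sec. II, any integer $1\le m\le N/3$ and any $\epsilon<p\,6^{-m}$,*
$$
R\ge\frac{1}{18pZ_2}\Big(\frac94\Big\lfloor\frac N{3m}\Big\rfloor\Big)^m .
$$

*(b) Take the random-gate brickwork on a ring of $N\ge6$ qubits, with any depth $d\ge1+9\ln N$. Suppose that the calibration states are unentangled. For any integer $1\le m\le N/2$ and any $\epsilon<p\,16^{-m}$,*
$$
R\ge\frac1{54p}\Big(18\Big\lfloor\frac N{2m}\Big\rfloor\Big)^m .
$$
*This holds even if the only target is the cluster state $\prod_{i<N}\mathrm{CZ}_{i,i+1}|+\rangle^{\otimes N}$, announced in advance.*

The proof is in Appendix B. The targets in (a) are products of Bell pairs and $|0\rangle$ states.

Ref. [5] finds numerically that a local fit tolerates uniformly random three-qubit errors, for Pauli observables of a product state. For fidelities, part (a) with $m=3$ shows that a hidden bias in the choice of the triple forces $\Omega(N^3/Z_2)$ shots at constant $p$ and small constant $\epsilon$.

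### B. Calibration by extrapolation

Set $\chi_B(S)=(-1)^{|S\cap B|}$, and let $Z_S$ be the $Z$-string with support $S$. We estimate low-degree Fourier coefficients in the basis $\chi_B$, as in the algorithm of Linial, Mansour and Nisan [16].

Two changes are needed. The series must be accurate under every $\mu_\psi$, although the data come from nearly uniform $S$. We achieve this by Euler summation. The extrapolation could also amplify small finite-depth effects by a factor $N^{O(m)}$ at degree $m$. We remove these effects exactly by reweighting each observed string.

> **Algorithm 1: Model-free calibration** (parameters $\gamma,m,R$)
>
> **Calibration**
> 1. Take $R$ shots on $|0\rangle^{\otimes N}$.
> 2. In each shot, propagate every visible $Z_S$ through $U$, including $S=\emptyset$. Call a gate *active* if its input is not the identity. At an active gate, mark the output wires that carry a nonidentity Pauli. At an inactive gate, mark the support of a fresh, uniformly random nonidentity two-qubit Pauli. Mark all input wires of the circuit.
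> 3. Let $k(S)$ be the number of active final gates. Let $k_*$ be the number of final gates reachable from the input along marked wires. Set $w_S=5^{k(S)-k_*}\le1$.
> 4. With $\kappa=2^N\omega_0([N])$ and $|B|\le m$, let $\hat c_B$ be the average over shots of $G_B=\kappa^{-1}\sum_S w_SY_{Z_S}\chi_B(S)$.
> 5. With $\theta_j=\Pr[\mathrm{Bin}(m,\tfrac12)\ge j]$, let $\hat f$ be $\sum_{|B|\le m}\theta_{|B|}\hat c_B\chi_B$, clipped to $[\gamma,1]$.
>
> **Application**
>
> Estimate each fidelity by a median of means of $\hat o$.

**Theorem 3 (One calibration for all targets).** *Let $0<\gamma,\epsilon\le1$. Consider a random-gate circuit with $\eta\le(\gamma\epsilon/24)^2$ and any noise with $f\ge\gamma$. Run Algorithm 1 with*
$$
m=\Big\lceil21\ln\frac{60}{\gamma\epsilon}\Big\rceil,\qquad R\ge\frac{3600\,Z_3\,(N+1)^{2m}}{(\gamma\epsilon)^2}.
$$
*With probability at least $9/10$, the bias $|\mathbb E\,\hat o-F|$ is at most $\epsilon$ for all $\psi$ and $\rho$ simultaneously. In that event, $O(Z_3(\gamma\epsilon)^{-4}\log(2L/\delta))$ application shots estimate any $L$ fidelities within $2\epsilon$, with probability at least $1-\delta$.*

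The proof is in Appendix C.

### C. Calibration for a known target

The superpolynomial cost disappears if the calibration circuits may depend on the target. Draw $S$ from $\mu_\psi$, as in direct fidelity estimation [17]. Then draw $U$ conditioned on $Z_S$ being visible, and run it on $|0\rangle^{\otimes N}$. The conditioning is classical and uses no shots.

**Theorem 4 (Matched calibration).** *For any circuit ensemble of Sec. II and any noise with $f\ge\gamma$, $O(W(\gamma\epsilon)^{-4})$ matched shots suffice for the following. With probability at least $9/10$, they yield an $\hat f$ whose bias for the target $\psi$ is at most $\epsilon$ for every $\rho$.*

At depth $d$ we have $W=O(Nd)$. The proof, in Appendix D, is a standard least-squares argument. We do not claim that the fit is computationally efficient.

## IV. Outlook

Under correlated noise, the expensive part of a robust shallow shadow is a calibration that serves every later question. The shadow data themselves remain cheap and reusable. Theorem 4 suggests storing them and calibrating once the targets are known, provided that the noise is stable. None of this conflicts with the experiment of Ref. [5], which fits a local model with $O(N)$ parameters.

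Our results have three limitations. The constants in the two exponents are far apart, and Algorithm 1 is not practical with the constants proved here. Theorem 3 uses a monotonicity of uniformly random two-qubit gates, so for twirled CNOTs we prove only Theorems 2(a) and 4. Finally, the lower bounds concern circuits drawn from the shadow ensemble, and do not cover other characterization experiments on the same device.

---

# Supplementary Material

## Appendix A: Noisy Pauli weights and percolation

Throughout this appendix $U$ is a random-gate circuit. The support of a propagating Pauli string follows a classical Markov chain [3]. We couple the chains for all initial supports by a graphical construction in the sense of Harris [18].

Whatever its input, an active gate outputs a uniformly random nonidentity two-qubit Pauli, up to sign. Give each inactive gate a fresh Pauli with the same law, as in Algorithm 1. For every fixed $S$, the Paulis attached to the gates are then independent and uniform. In particular, the marks of the gates are independent, with a law that does not depend on $S$. A gate marks only its left output, only its right output, or both, with probabilities $\frac15,\frac15,\frac35$.

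For a wire or gate $j$, let $D_j\subseteq[N]$ be the set of inputs from which $j$ is reachable along marked wires. An unmarked wire has $D_j=\emptyset$. By induction along the circuit, a wire carries a nonidentity Pauli, or a gate is active, exactly when $S\cap D_j\ne\emptyset$. Thus $k(S)\le k([N])=k_*$.

Let $\mathcal F$ be the convex hull of all functions
$$
\phi(S)=\prod_j\left(-\tfrac13\right)^{\mathbf 1[S\cap D_j\ne\emptyset]}, \tag{A1}
$$
where $(D_j)$ ranges over arbitrary finite families of subsets of $[N]$. Put $\omega_*=\omega_0([N])=2^{-N}\kappa$.

**Lemma 5 (Reweighted Pauli weights).** *For every $\nu$ there is $f^\flat\in\mathcal F$ such that, on input $|0\rangle^{\otimes N}$ and for all $S$,*
$$
\mathbb E[w_SY_{Z_S}]=\omega_*f^\flat(S),\qquad |f(S)-f^\flat(S)|\le2\Big(1-\frac{\omega_*}{\omega_0(S)}\Big).
$$

*Proof.* On this input, $Y_{Z_S}$ is the indicator that $Z_S$ is visible, times the product over wires of the commutation signs between the fault and the propagated Pauli. Condition on $E$ and on the marks of the non-final gates.

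On wires before the final gates, the nonidentity Paulis are independent and uniform in $\{X,Y,Z\}$. Each such wire with a fault contributes an average sign of $-1/3$.

An active final gate has a diagonal output only if that output is $ZI$, $IZ$ or $ZZ$. Let $s_i=-1$ if the fault on its $i$th output is $X$ or $Y$, and $s_i=1$ otherwise. The gate contributes $(s_1+s_2+s_1s_2)/15$. This is $\frac15$ if $s_1=s_2=1$, and $-\frac13\cdot\frac15$ otherwise.

The conditional mean of $Y_{Z_S}$ is therefore $5^{-k(S)}\phi(S)$, with $\phi$ of the form (A1). The index $j$ runs over the faulty wires before the final gates and over the final gates followed by a bit flip. Hence
$$
\omega_\nu(S)=\mathbb E[5^{-k(S)}\phi(S)],\qquad \omega_0(S)=\mathbb E\,5^{-k(S)},\qquad \mathbb E[w_SY_{Z_S}]=\mathbb E[5^{-k_*}\phi(S)].
$$
Define $f^\flat=\mathbb E[5^{-k_*}\phi]/\omega_*$. The weight $5^{-k_*}$ does not depend on $S$ and has mean $\omega_*$, so $f^\flat\in\mathcal F$.

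Since $k(S)\le k_*$ and $|\phi|\le1$, we have $|\omega_0f-\omega_*f^\flat|\le\omega_0-\omega_*$. Together with $|f^\flat|\le1$, this gives $\omega_0|f-f^\flat|\le2(\omega_0-\omega_*)$. ∎

Now *select* each final gate independently with probability $4/5$. Let $A$ be the complement of the union of the sets $D_g$ over the selected gates. Then
$$
\omega_0(S)=\mathbb E\,5^{-k(S)}=\Pr[S\subseteq A]. \tag{A2}
$$
Summing over all Pauli strings gives $\mathbb E\,4^{|A|}=2^N$. For a state $\sigma$, the right side of (3) equals $\mathbb E[2^{|A|}\mathrm{Tr}\,\sigma_A^2]$. This is largest for pure product states, so $Z_2=\mathbb E\,2^{|A|}$.

The next lemma follows the idea of Ref. [19] that the collision number controls other second moments.

**Lemma 6 (The reweighting changes little).** *If $\eta\le1/16$, then $\kappa\ge1/2$, and $\|f-f^\flat\|_\psi\le8\sqrt\eta$ for every pure $\psi$.*

*Proof.* Let $\Sigma=\mathbb E[2^{|A|};\,0<|A|<N]$. The quantity $(2^{|A|}-1)(1-2^{|A|-N})$ vanishes for $|A|\in\{0,N\}$ and is at least $2^{|A|}/4$ otherwise. Its mean is $Z_2(1+2^{-N})-2=2\eta$. So $\Sigma\le8\eta$.

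Next, $1=2^{-N}\mathbb E\,4^{|A|}\le\kappa+\Sigma/2+2^{-N}$. As $N\ge2$, this gives $\kappa\ge1/2$.

At $S=\emptyset$ both $f$ and $f^\flat$ equal 1. For $S\ne\emptyset$, Lemma 5 and (A2) give
$$
|f(S)-f^\flat(S)|^2\le4\,\frac{\omega_0(S)-\omega_*}{\omega_*}=\frac4{\omega_*}\Pr[S\subseteq A,\ 0<|A|<N].
$$
By (2), $\mu_\psi(S\subseteq A)\le2^{|A|-N}$. Averaging over $S$ yields $\|f-f^\flat\|_\psi^2\le4\Sigma/\kappa\le64\eta$. ∎

For the ring brickwork of depth $d$, the set $A$ is a union of the qubit pairs of first-layer gates. Let $\partial A$ be its set of domain walls, among the $n=N/2$ positions between adjacent first-layer gates. The following is the domain-wall estimate of Dalzell, Hunter-Jones and Brandão [20], which we prove in our notation.

**Lemma 7 (Domain walls).** *With $q=(4/5)^{d-1}$, every such set $A_0$ satisfies $2^{|A_0|}\Pr[A=A_0]\le q^{|\partial A_0|}$.*

*Proof.* Call a non-final gate selected if one of its marked outputs enters a selected gate. Then $A$ consists of the qubits of the unselected first-layer gates.

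Read the layers backward. A gate whose two successors agree copies their status. A gate whose successors disagree sits at a wall and is selected with probability $4/5$. So each wall steps left or right in every layer, and two walls that land on the same position annihilate.

Weight a history by its probability times $4^u$, where $u$ is the number of unselected gates in the current layer. Every configuration of the final layer has weight $(4/5)^n$. A wall step changes $u$ by $+\frac12$ with probability $\frac15$, or by $-\frac12$ with probability $\frac45$. Either way it multiplies the weight by $2/5$.

Take a history ending in $A_0$ and delete its $|\partial A_0|$ surviving walls. The remaining walls all annihilate, so they define a unique history ending in $A=\emptyset$. Given $A_0$, the original history is determined by this reduced history and the deleted paths, and its weight is the product of theirs.

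The reduced histories have total weight at most $\Pr[A=\emptyset]\le1$. The paths of one wall with a prescribed endpoint have total weight $2^{d-1}(2/5)^{d-1}=q$. ∎

## Appendix B: Lower bounds

For $r=1,\dots,m$, let $\mathcal A_r$ and $\mathcal B_r$ be Pauli channels whose eigenvalues depend only on supports. Let $\mathcal D$ be the completely depolarizing channel on all qubits. Define
$$
\mathcal N=\prod_r\frac{\mathcal A_r+\mathcal B_r}2,\qquad\Delta=\prod_r\frac{\mathcal A_r-\mathcal B_r}2,
$$
$$
\Lambda_0=(1-2p)\,\mathrm{id}+p\,\mathcal D+p\,\mathcal N,\qquad\Lambda_\pm=\Lambda_0\pm p\Delta .
$$
The map $\mathcal N+\Delta$ is the uniform mixture of the products with an even number of $\mathcal B$ factors. The map $\mathcal N-\Delta$ is the corresponding odd mixture. So $\Lambda_0$ and $\Lambda_\pm$ are Pauli channels with fault probability at most $2p$.

We place these channels on the wires just after the initial layer, with which they commute. Let $h(S)$ be the eigenvalue of $\Delta$.

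**Lemma 8 (Two indistinguishable scenarios).** *Fix a calibration strategy with inputs $\sigma_1,\dots,\sigma_R$, and put*
$$
\zeta=\frac1R\,\mathbb E_{\Lambda_0}\sum_{t=1}^R\sum_P\omega_0(P)\,h(P)^2\,(\sigma_t)_P^2 .
$$
*If the strategy succeeds for a target with $p\,\mathrm{Tr}(\psi\Delta[\psi])>\epsilon$, then $R\ge1/(18p\zeta)$.*

*Proof.* In one scenario the noise is $\Lambda_+$ and $\rho=\Lambda_-[\psi]$. In the other the noise is $\Lambda_-$ and $\rho=\Lambda_+[\psi]$. Pauli channels commute, so the application shots have the same law in both. The two fidelities differ by more than $2\epsilon$. Success therefore requires the two calibration transcripts to have total variation distance at least $1/3$.

Under $\Lambda_\pm$, every outcome has conditional probability at least $p2^{-N}$. Bound relative entropy by $\chi^2$ and use (3). For one shot on $\sigma$, the relative entropy of the $\Lambda_0$ law with respect to the $\Lambda_\pm$ law is at most
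$$
\mathbb E_U\sum_b\frac{p^2\langle b|U\Delta[\sigma]U^\dagger|b\rangle^2}{p2^{-N}}=p\sum_P\omega_0(P)h(P)^2\sigma_P^2 .
$$
By the chain rule, it is at most $pR\zeta$ for the whole transcript. Pinsker's inequality and the triangle inequality give $1/3\le2\sqrt{pR\zeta/2}$. ∎

**Proof of Theorem 2(a).** Let $\ell=\lfloor N/3m\rfloor$. Form $m$ disjoint groups of $\ell$ cells, each cell containing three consecutive qubits. Give each cell $c$ a sign $\tau_c$.

Define the target $\psi_\tau$ as follows. If $\tau_c=+1$, the left qubit of the cell is in $|0\rangle$ and the other two form a Bell pair. If $\tau_c=-1$, take the mirror image. Leftover qubits are in $|0\rangle$.

The channel $\mathcal A_r$ picks a uniformly random cell of group $r$ and applies a uniformly random $X$, $Y$ or $Z$ to its unpaired end. The channel $\mathcal B_r$ does the same to the paired end. Their fidelities on the target are $1/3$ and $0$. Both $\Delta$ and $\psi_\tau$ factor over groups, so
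$$
\mathrm{Tr}(\psi_\tau\Delta[\psi_\tau])=6^{-m}.
$$

The eigenvalue of $\Delta$ is $h=\prod_rh_r$, where
$$
h_r(S)=\frac1{2\ell}\sum_{c\in\text{group }r}\tau_c\Big[(-\tfrac13)^{\mathbf 1[\mathrm{left}(c)\in S]}-(-\tfrac13)^{\mathbf 1[\mathrm{right}(c)\in S]}\Big].
$$
Each bracket has modulus at most $4/3$. For independent uniform signs we get $\mathbb E_\tau h(S)^2\le(4/(9\ell))^m$ for every $S$.

The sum $\mathcal A_r+\mathcal B_r$ does not depend on $\tau$. Neither, then, does the law of the inputs $\sigma_t$ under $\Lambda_0$, since the target is revealed only after calibration. By (3), $\mathbb E_\tau\zeta\le Z_2(4/(9\ell))^m$. Choose $\tau$ with $\zeta$ at most this mean and apply Lemma 8. ∎

**Proof of Theorem 2(b).** Let $\ell=\lfloor N/2m\rfloor$, and take $m$ disjoint segments of $\ell$ consecutive first-layer gates. Each segment contains $\ell$ even-numbered qubits.

Let $\mathcal B_r$ completely depolarize a uniformly random even qubit of segment $r$. Its eigenvalue $x_r(S)$ is the fraction of these qubits lying outside $S$. Put $\mathcal A_r=(\mathrm{id}+2\mathcal B_r^2)/3$. Then
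$$
h=\prod_rh_r,\qquad h_r=\tfrac16(1-x_r)(1-2x_r).
$$

*The fidelity gap.* The cluster state has generators $Z_{i-1}X_iZ_{i+1}$, truncated at the ends. A nonempty product of generators supported on even qubits could involve only even $i$. But it would then act as $Z$ on the odd qubit just left of its smallest index. So there is no such product, and the even qubits are jointly maximally mixed.

By (2), the even qubits lie outside $S$ independently with probability $1/4$ under $\mu_\psi$. Convexity of $h_r$ in $x_r$ gives $\mathbb E\,h_r\ge1/16$. Hence $\mathrm{Tr}(\psi\Delta[\psi])=\mathbb E_{\mu_\psi}h\ge16^{-m}$.

*The information per shot.* The sum of $\sigma_P^2$ over strings with support $S$ equals 1 for a pure product state. By convexity it is at most 1 for any unentangled state. With (A2),
$$
\zeta\le\sum_S\omega_0(S)h(S)^2=\sum_{A_0}2^{|A_0|}\Pr[A=A_0]\;\mathbb E_{S\subseteq A_0}h(S)^2,
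$$
where $S$ is a uniformly random subset of $A_0$. Under this law the $h_r$ are independent, and there are three cases:

- If segment $r$ is disjoint from $A_0$, then $x_r=1$ and $h_r=0$.
- If it lies inside $A_0$, then $\mathbb E(1-2x_r)^2=1/\ell$, so $\mathbb E\,h_r^2\le1/(36\ell)$.
- Otherwise one of its $\ell-1$ internal positions holds a wall, and $h_r^2\le1/36$.

Each set of walls corresponds to at most two sets $A_0$. Sum over sets of walls using Lemma 7 and the inequality $(1+q)^{\ell-1}-1\le\ell q(1+q)^{\ell-1}$. This gives
$$
\zeta\le2\,(1+q)^{n}\,36^{-m}\,(1/\ell+\ell q)^m .
$$
The depth assumption implies $q\le N^{-2}$, so $\ell q\le1/\ell$ and $2(1+q)^n\le3$. Thus $\zeta\le3(18\ell)^{-m}$, and Lemma 8 applies. ∎

## Appendix C: Calibration by extrapolation

**Lemma 9 (Extrapolation).** *Let $g=\sum_Bc_B\chi_B\in\mathcal F$. Let $\mu$ be any distribution on subsets of $[N]$ with $\mu(S\cap B=\emptyset)\le2^{-|B|}$ for all $B$. Then*
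$$
\Big\|g-\sum_{|B|\le m}\theta_{|B|}c_B\chi_B\Big\|_{L^2(\mu)}\le20\,(20/21)^m .
$$

*Proof.* By convexity we may take $g=\phi$ as in (A1).

*Step 1: a decision tree.* Query the membership of indices in $S$ as follows. While some $D_j$ has an unqueried element and contains no index already found in $S$, query such an element. When the process stops, $\phi(S)$ is determined.

For a leaf $\lambda$, let $I_\lambda$ and $O_\lambda$ be the queried indices inside and outside $S$. Each index in $I_\lambda$ hits a set not hit before, so the value at the leaf satisfies $|\phi_\lambda|\le3^{-|I_\lambda|}$. Induction on the tree shows that
$$
\sum_\lambda\prod_{i\in O_\lambda}a_i\prod_{i\in I_\lambda}a'_i\le1\qquad\text{whenever }a_i,a'_i\ge0\text{ and }a_i+a'_i\le1. \tag{C1}
$$

*Step 2: a holomorphic family.* For $|z|<2$ put $u=z/(2-z)$ and
$$
\Phi_z=\sum_Bu^{|B|}c_B\chi_B=\sum_\lambda\phi_\lambda\prod_{i\in O_\lambda}\frac{1+u\chi_{\{i\}}}2\prod_{i\in I_\lambda}\frac{1-u\chi_{\{i\}}}2 .
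$$
Then $\Phi_1=\phi$. We claim that $\|\Phi_z\|_{L^2(\mu)}\le1$ for $|z|\le21/20$.

Set
$$
\alpha=\frac{|1+u|}2=\frac1{|2-z|},\qquad\beta=\frac{|1-u|}2=\frac{|1-z|}{|2-z|},\qquad s=\alpha+\beta .
$$
The identity $|2-z|^2=2|1-z|^2+2-|z|^2$ reads $2\beta^2+(2-|z|^2)\alpha^2=1$. Hence $\beta^2\le1/2$ and, by Cauchy–Schwarz,
$$
s^2\le\frac12+\frac1{2-|z|^2}\le\frac12+\frac{400}{359}<\frac{81}{50}.
$$

Let $(x_i,y_i)=(\alpha,\beta)$ for $i\notin S$, and $(x_i,y_i)=(\beta,\alpha)$ for $i\in S$. Apply Cauchy–Schwarz over the leaves with weights $\prod_{O_\lambda}(x_i/s)\prod_{I_\lambda}(y_i/s)$, whose sum is at most 1 by (C1). This gives
$$
|\Phi_z(S)|^2\le\sum_\lambda\prod_{i\in O_\lambda}sx_i\prod_{i\in I_\lambda}\frac{sy_i}9 . \tag{C2}
$$

If $\alpha<\beta$, then $sx_i$ and $sy_i$ are at most $s\beta\le9/10$. So $sx_i+sy_i/9\le1$, and (C2) is at most 1 by (C1).

If $\alpha\ge\beta$, write $x_i=\beta+(\alpha-\beta)\mathbf 1[i\notin S]$ and expand the product. All coefficients are nonnegative, so the hypothesis on $\mu$ gives $\mathbb E_\mu\prod_{O_\lambda}x_i\le(s/2)^{|O_\lambda|}$. Using $y_i\le s$,
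$$
\mathbb E_\mu|\Phi_z|^2\le\sum_\lambda(s^2/2)^{|O_\lambda|}(s^2/9)^{|I_\lambda|}\le1,
$$
by (C1) and $\frac{11}{18}\cdot\frac{81}{50}<1$. This proves the claim.

*Step 3: truncation.* By Cauchy's estimate, the coefficient of $z^t$ in $\Phi_z$ has norm at most $(20/21)^t$. Truncating after $z^m$ and setting $z=1$ therefore costs at most $\sum_{t>m}(20/21)^t=20(20/21)^m$.

Finally, $u(z)^j$ is the generating function of the time of the $j$th head in a sequence of fair coin tosses. Its coefficients up to order $m$ sum to $\theta_j$, which vanishes for $j>m$. ∎

**Proof of Theorem 3.** Write $f^\flat=\sum_Bc_B\chi_B$. By Lemma 5,
$$
\mathbb E\,G_B=2^{-N}\sum_Sf^\flat(S)\chi_B(S)=c_B .
$$

Let $K$ be the number of visible $Z$-strings. The ideal output on $|0\rangle^{\otimes N}$ is uniform on $2^N/K$ outcomes, so $\mathbb E\,K^2\le Z_3$. Lemma 6 gives $|G_B|\le2K$. Hence $\mathbb E|\hat c_B-c_B|\le2\sqrt{Z_3/R}$.

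There are at most $(N+1)^m$ sets $B$ with $|B|\le m$. By Markov's inequality, with probability at least $9/10$,
$$
\sum_{|B|\le m}|\hat c_B-c_B|\le20(N+1)^m\sqrt{Z_3/R}\le\gamma\epsilon/3 .
$$
This event does not involve the target. Since $f\in[\gamma,1]$, clipping cannot increase the error at any $S$. Lemmas 6 and 9, with (2), now give for every pure $\psi$
$$
\|f-\hat f\|_\psi\le8\sqrt\eta+20e^{-m/21}+\gamma\epsilon/3\le\gamma\epsilon .
$$
Equation (1) bounds the bias by $\epsilon$.

For the application stage, let $\mathbb E'$ denote the average over $U$ and a *uniform* $b$. Orthogonality of the $Y_P$ and $\omega_0\ge\omega_*$ give
$$
\mathbb E'\hat o^2=4^{-N}\sum_P\frac{\psi_P^2}{\omega_0(P)\hat f(P)^2}\le\frac1{\kappa\gamma^2}\le\frac2{\gamma^2}.
$$
Let $\pi(b|U)$ be the true outcome distribution. Pushing the faults to the output shows that it is a mixture of translates of the noiseless distribution. By convexity, $\mathbb E'(2^N\pi)^3\le Z_3$. Hölder's inequality then gives
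$$
\mathbb E|\hat o|^{4/3}=\mathbb E'\big[2^N\pi\,|\hat o|^{4/3}\big]\le Z_3^{1/3}\,(2/\gamma^2)^{2/3}.
$$

The von Bahr–Esseen inequality [21] states that independent centered variables satisfy $\mathbb E|\sum_iX_i|^r\le2\sum_i\mathbb E|X_i|^r$ for $1\le r\le2$. Take $r=4/3$ and apply Markov's inequality. The mean of $O(Z_3(\gamma\epsilon)^{-4})$ shots is then within $\epsilon$ of $\mathbb E\,\hat o$ with probability at least $3/4$. A median of $O(\log(2L/\delta))$ such means and a union bound over the targets finish the proof. ∎

**Proof of Theorem 1.** For the upper bound, apply Theorem 3 with $\gamma=1/2$, $L=1$, $\delta=1/10$, and $\epsilon/2$ in place of $\epsilon$. Its hypothesis holds if $c\le96^{-2}$, and $Z_3\le12$.

For the lower bound, apply Theorem 2(a) with $p=1/8$ and the largest integer $m$ such that $\epsilon<6^{-m}/8$. Then $m=\Theta(\log1/\epsilon)$ and $m\le\sqrt N/2$. The range of $\epsilon$ forces $N$ to be large when $\epsilon_0$ is small, so $\frac94\lfloor N/3m\rfloor\ge\sqrt N$. Since $Z_2\le4$, we obtain $R^*\ge N^{m/2}/9$. ∎

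## Appendix D: Calibration for a known target

**Proof of Theorem 4.** A matched shot yields $S\sim\mu_\psi$ and a sign $y=Y_{Z_S}$ with $\mathbb E[y\,|\,S]=f(S)$. Let $f_E:2^{[N]}\to[-1,1]$ be the function $f$ for the deterministic fault pattern $E$. For a distribution $\nu'$ on the $4^W$ patterns, put $f_{\nu'}=\sum_E\nu'(E)f_E$, so that $f=f_\nu$.

Choose $\hat\nu$ to minimize the empirical mean of
$$
(f_{\nu'}(S)-y)^2=\sum_{E,E'}\nu'(E)\nu'(E')\,(f_E(S)-y)(f_{E'}(S)-y).
$$
Each of the $16^W$ products on the right lies in $[0,4]$. By Hoeffding's inequality, all their empirical means are within $t$ of their expectations, except with probability $2\cdot16^We^{-Rt^2/8}$. In that event, the empirical and expected losses differ by at most $t$ for every $\nu'$.

The expected loss of $\hat\nu$ exceeds that of $\nu$ by exactly $\|f_{\hat\nu}-f\|_\psi^2$, which is therefore at most $2t$. Take
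$$
t=(\gamma\epsilon)^2/2,\qquad R\ge32(\gamma\epsilon)^{-4}\ln(20\cdot16^W).
$$
Let $\hat f$ be $f_{\hat\nu}$ clipped to $[\gamma,1]$. Equation (1) bounds the bias by $\epsilon$. ∎
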